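# An Exponential Gap between Convex and Non-convex Penalties in Multi-classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with many classes and many predictors are usually fitted by adding a convex penalty to the multinomial likelihood criterion, and non-convex penalties are viewed as a way to reduce bias. In this paper, we show that the choice can change the required sample size exponentially. We construct a multinomial logistic model with $d$ independent standard normal predictors, $K=(\log d)^{O(1)}$ classes and $O(\log\log d)$ important variables. For every sample size between $K^6$ and $d/2$, every convex penalty that treats classes and variables symmetrically has excess misclassification error above an absolute constant, however it is tuned. On the same data, two local linear approximation steps for the supSCAD penalty return the oracle estimator, whose error tends to zero. The cause is a new approximation theorem: any linear rule that comes within a small constant of the Bayes error must use coefficient differences whose sizes vary by a factor $\exp(K^c)$. This also gives exponential lower bounds for maximum-margin classifiers and the multiclass perceptron.

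**Keywords** *Klee–Minty cube; LASSO; logistic regression; lower bound; SCAD; variable selection*

## 1 Introduction

Many classification tasks have a large number of classes and far more predictors than observations. Tumor subtyping from gene expression is a standard example, where only a few genes are expected to matter. Sparse learning promises that the sample size needed in such problems grows with the logarithm of the number of predictors.

This paper is motivated by Li and Zhang (2021), who proposed the supSCAD penalty for multi-classification and argued that it is less biased than convex group penalties. Their theory concerns a local minimizer when $d^4/n\to0$, and their simulations show similar test errors for convex and non-convex penalized logistic regression. It leaves a basic question open: when $d>n$, can a non-convex penalty learn a classification problem that no convex penalty can?

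We observe i.i.d. pairs $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{1,\dots,K\}$. Throughout, $\mathbf x\sim N(\mathbf 0,I_d)$. A $K\times(d+1)$ matrix $\boldsymbol\beta$ has rows $\boldsymbol\beta_k=(\beta_{k0},\mathbf w_k)$ and columns $\boldsymbol\beta_{(0)},\dots,\boldsymbol\beta_{(d)}$, and each column sums to zero. Write $W$ for the slope matrix with rows $\mathbf w_k$. Define

$$f_k(\mathbf x)=\beta_{k0}+\mathbf w_k^T\mathbf x,\qquad p_k(\mathbf x)=\frac{e^{f_k(\mathbf x)}}{\sum_l e^{f_l(\mathbf x)}},\qquad \phi_{\boldsymbol\beta}(\mathbf x)=\arg\max_k f_k(\mathbf x),$$

with ties going to the smallest index. The error of a rule is $\mathrm{GE}(\phi)=P(\phi(\mathbf x)\ne y)$. Penalized logistic regression leaves the intercepts free and solves

$$\min_{\boldsymbol\beta}\ L_n(\boldsymbol\beta)+\mathcal P(W),\qquad L_n(\boldsymbol\beta)=-\frac1n\sum_{i=1}^n\log p_{y_i}(\mathbf x_i).\tag{1}$$

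Tuning parameters are absorbed in $\mathcal P$.

Convex choices of $\mathcal P$ include the LASSO (Tibshirani, 1996), the group LASSO (Tutz et al., 2015) and the supnorm penalty (Zhang et al., 2008). Group penalties are nearly minimax when the class probabilities stay away from zero and one (Abramovich et al., 2021). With two classes and our design, a convex program learns a sparse homogeneous halfspace to any fixed accuracy from $O(s\log d)$ observations, where $s$ is the number of important variables (Plan and Vershynin, 2013).

Several limitations of convex penalties are known. Those of Zhang et al. (2017) and Kelner et al. (2021) rely on ill-conditioned designs. For independent normal predictors, Celentano and Montanari (2022) found a gap between convex and optimal procedures in regression with $n$ proportional to $d$. Stojanovic et al. (2022) showed that the binary maximum $L_1$-margin classifier converges at the slow rate $n^{-1/3}$, up to logarithms. Closest to our work, Diakonikolas et al. (2026) showed that the multiclass perceptron can need super-polynomially many updates under a Gaussian design.

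In this paper, we answer the question affirmatively. On one correctly specified model, all symmetric convex penalties fail up to $n=d/2$, while supSCAD succeeds with $n=(\log d)^{O(1)}$. To our knowledge, this is the first exponential separation in prediction between the two kinds of penalty for independent normal predictors.

The main step concerns approximation. Representing a decision list exactly by linear scores can require exponential weights (Beigel, 1994). For two classes under the uniform distribution on the cube, that requirement disappears once a constant error is allowed (Servedio, 2007). We show that with many classes and normal predictors it survives a constant error.

Section 2 presents the model and the lower bound. Section 3 gives the supSCAD algorithm and its oracle property. Section 4 treats margin-based classifiers, and Section 5 discusses the scope of the results. All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

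## 2 Methodology

### 2.1 Balanced Penalties

A penalty takes values in $(-\infty,\infty]$, so constraints are included, and is finite somewhere. Call it *symmetric* if it is unchanged by relabeling the classes, permuting the variables and changing the sign of any variable. The LASSO, group LASSO, sparse group LASSO, supnorm, ridge, elastic net, SLOPE and nuclear norm penalties are all symmetric and convex.

Our lower bound needs a weaker property. Call $\mathcal P$ *$\Gamma$-balanced* if

$$\|V\|_F\le\|W\|_F/\Gamma\quad\Longrightarrow\quad\mathcal P(V)\le\mathcal P(W).$$

**Lemma 1** (Balance). *Every symmetric convex penalty is $d\sqrt K$-balanced.*

By equivalence of norms, $\sum_j\lambda_j\|\boldsymbol\beta_{(j)}\|_p^q$ with $p\ge1$ and $q>0$ is balanced with $\Gamma=K\sqrt d\,(d\max_j\lambda_j/\min_j\lambda_j)^{1/q}$. Thus bridge penalties, and adaptive LASSO penalties with polynomially bounded weight ratios, are covered too.

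### 2.2 A Sparse Model with Many Classes

Fix a large integer $D$, and put

$$T=D^2,\qquad K=T2^D+1,\qquad s=D+1.$$

Denote the first $s$ predictors by $u$ and $\mathbf z=(z_1,\dots,z_D)$. For $v\in\{-1,1\}^D$, let $v^j$ be $v$ with its $j$th sign reversed, and define

$$\ell_v(\mathbf x)=Tu+D\,v^T\mathbf z,\qquad\rho_j(v)=v_1v_2\cdots v_j.$$

Order the vectors $v$ lexicographically by $(\rho_1(v),\dots,\rho_D(v))$, with $+1$ before $-1$. Then $v$ precedes $v^j$ exactly when $\rho_j(v)=1$. This is the Gray code order on the cube of Klee and Minty (1972).

The classes are the pairs $(t,v)$ with $1\le t\le T$, followed by one default class. List the pairs by decreasing $t$, and for equal $t$ in the order of $v$. Define

$$\psi(\mathbf x)=\text{the first class }(t,v)\text{ with }\ell_v(\mathbf x)>t,$$

using the default class if there is none.

Number the classes in this order. Put $H_k=\ell_v-t$ if class $k$ is $(t,v)$, and $H_K=1$. Our model is the multinomial logistic model with scores

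$$f_k^\star(\mathbf x)=d^{\,9(K+1-k)}H_k(\mathbf x),\tag{2}$$

centered to sum to zero. For any model, write

$$\pi_k=P(y=k),\qquad\mu_j=\sum_{k=1}^K\big|E\{x_jI(y=k)\}\big|.$$

**Lemma 2** (Model). *For large $D$ and $d\ge K^6$, model (2) satisfies $P(y\ne\psi(\mathbf x))\le1/d$, $\min_k\pi_k\ge c/K$ and $\min_{j\le s}\mu_j\ge c$.*

The Bayes error is therefore nearly zero, no class is rare, and every important variable has a strong marginal effect.

### 2.3 Penalized Logistic Regression & Inconsistency

Define the *spread* of a coefficient matrix by

$$\kappa(\boldsymbol\beta)=\frac{\max_{k,l}\|\mathbf w_k-\mathbf w_l\|_2}{\min\{\|\boldsymbol\beta_k-\boldsymbol\beta_l\|_2:\boldsymbol\beta_k\ne\boldsymbol\beta_l\}},$$

with $\kappa(\mathbf 0)=0$. Theorem 1 shows that every accurate rule has exponential spread. Lemma 3 shows that a balanced penalty cannot produce such a rule. Theorem 2 combines them.

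**Theorem 1** (Exponential spread). *There are absolute constants $\varepsilon_0>0$ and $c_0\in(0,1/3)$ such that, for all large $D$, all $d\ge s$ and all $\boldsymbol\beta$,*

$$P\big(\phi_{\boldsymbol\beta}(\mathbf x)\ne\psi(\mathbf x)\big)\le2\varepsilon_0\quad\Longrightarrow\quad\kappa(\boldsymbol\beta)\ge\exp(K^{3c_0}).$$

The proof has two parts. Near each edge of the cube, four classes form a staircase, and reproducing it forces one slope difference to be at least twice another. A rule with constant error may violate a constant fraction of these constraints. We show that the remaining constraints still force exponentially many doublings in $D$.

**Lemma 3** (Bounded spread). *Let $K\le n\le d/2$, with $d$ large. Suppose that the $n\times d$ design matrix $X$ has all $n$ singular values at least $1$, that $\|(1,\mathbf x_i)\|_2\le d$ for all $i$, and that the $K$ class counts are distinct. Then every solution of (1) with a $\Gamma$-balanced penalty has $\kappa\le\Gamma d^3$.*

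**Theorem 2** (Inconsistency). *Consider model (2), with $D$ large and*

$$K^6\le n\le d/2,\qquad d\le\exp(K^{c_0}).\tag{3}$$

*With probability at least $1-C\sqrt{K^5/n}$, the following holds simultaneously for all $\exp(K^{2c_0})$-balanced penalties, and in particular for all symmetric convex penalties. Every solution $\hat{\boldsymbol\beta}$ of (1) satisfies*

$$\mathrm{GE}(\phi_{\hat{\boldsymbol\beta}})-\inf_\phi\mathrm{GE}(\phi)\ge\varepsilon_0,\qquad E_{\mathbf x}\|\hat{\mathbf p}(\mathbf x)-\mathbf p^\star(\mathbf x)\|_1\ge\varepsilon_0.$$

Because the statement is simultaneous, the penalty and its tuning may be chosen after seeing the data, even with knowledge of the true model.

## 3 Computational Algorithm & Oracle Properties

The supSCAD penalty of Li and Zhang (2021) is $\sum_{j=1}^dJ_\lambda(\|\boldsymbol\beta_{(j)}\|_\infty)$, where $J_\lambda$ is the SCAD function of Fan and Li (2001) with a fixed $a>2$. Its derivative is $\lambda$ on $[0,\lambda]$ and zero on $[a\lambda,\infty)$. It is not balanced for any $\Gamma$, since one arbitrarily large column costs less than two columns of size $a\lambda$.

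We use the local linear approximation (LLA) of Zou and Li (2008), started at $\boldsymbol\beta^{(0)}=\mathbf 0$:

$$\boldsymbol\beta^{(m+1)}=\arg\min_{\max_{j\ge1}\|\boldsymbol\beta_{(j)}\|_\infty\le R}\ L_n(\boldsymbol\beta)+\sum_{j=1}^dJ'_\lambda\big(\|\boldsymbol\beta^{(m)}_{(j)}\|_\infty\big)\|\boldsymbol\beta_{(j)}\|_\infty.\tag{4}$$

Each step is a convex program. The cap $R$ ensures that a solution exists when the sample is separable, and it enters none of the error bounds. The *oracle estimator* minimizes $L_n$ under the same cap, using only the set $S$ of important variables.

**Theorem 3** (Oracle). *Consider any multinomial logistic model with $s=|S|\ge1$ and slopes bounded by $R>a\lambda$. Put $r_n=\sqrt{sK\log n/n}$. For a sufficiently large absolute constant $C_0$, assume*

$$\lambda\ge5\sqrt{(K+\log d)/n},\qquad\min_{j\in S}\mu_j>(a+2)\lambda+C_0r_n.$$

*With probability at least $1-2/d-C/n-\sum_k(1-\pi_k)^n$:*

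1. *(Sparsity) For $m\ge1$, $\boldsymbol\beta^{(m)}$ selects exactly $S$. For $m\ge2$, it equals the oracle estimator.*
2. *(Accuracy) The oracle estimator satisfies $E_{\mathbf x}\|\hat{\mathbf p}-\mathbf p^\star\|_1\le Cr_n$, and its excess error is at most $Cr_n$.*

The two-step conclusion follows the pattern of Fan et al. (2014). Here no lower bound on the Fisher information is assumed, which is essential for model (2).

A marginal condition can in general miss variables that act only jointly. The next lemma rules this out in our setting. It is related to the first-moment structure used by Diakonikolas et al. (2025).

**Lemma 4** (Marginal effects). *Let $\mathbf x'$ be $\mathbf x$ with $x_j$ independently resampled. In every multinomial logistic model, $E\|\mathbf p^\star(\mathbf x)-\mathbf p^\star(\mathbf x')\|_1\le3K\mu_j$.*

**Corollary 1** (Exponential gap). *For every large $d$ there is a model (2), with $K\le(\log d)^C$ and $s\le C\log\log d$, such that the following holds for each $K^6\le n\le d/2$, with probability tending to one as $d\to\infty$.*

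1. *Every symmetric convex penalty has excess error at least $\varepsilon_0$.*
2. *Two supSCAD steps, with $\lambda=5\sqrt{(K+\log d)/n}$ and $R=d^{10K}$, select the true variables and have error at most $Cr_n\le n^{-1/3}$.*

## 4 Extensions to Margin-based Classifiers

The hard-margin multiclass SVM minimizes a norm $\mathcal P(W)$ subject to $f_{y_i}(\mathbf x_i)-f_k(\mathbf x_i)\ge1$ for all $i$ and $k\ne y_i$.

The multiclass perceptron starts at zero and processes fresh observations. On a mistake, it adds $(1,\mathbf x)$ to the row of the observed class and subtracts it from the row of the predicted class.

**Theorem 4** (Margin methods). *Let $D$ be large.*

1. *Under model (2) and condition (3), with the probability in Theorem 2, every hard-margin SVM with an $\exp(K^{2c_0})$-balanced norm has excess error at least $\varepsilon_0$.*
2. *Let $s\le d\le\exp(K^{c_0})$, and let the labels have any conditional distribution. With probability at least $1-3/K$, each of the first $\exp(K^{c_0})$ perceptron iterates disagrees with $\psi$ with probability above $2\varepsilon_0$.*

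The second bound is exponential in a power of $K$ at a fixed accuracy, and it needs no noise variables.

## 5 Discussion

With many classes, the boundaries of a linear rule cannot be drawn independently of one another. Their positions can force some to be exponentially steeper than others. A balanced penalty would rather fit the training sample with noise variables than pay for such slopes. The flat tail of supSCAD charges a variable only once, so its coefficients can then take any scale.

The results have limits. The constants $\varepsilon_0$ and $c_0$ are small and the construction is asymptotic, so it does not describe typical data with a handful of classes. Theorem 2 concerns exact solutions of (1) with free intercepts. It does not cover selection followed by an unpenalized refit, which is what the second LLA step achieves here. Soft-margin hinge losses are also not covered. Finding the best exponent in Theorem 1, and deciding whether the error can be forced close to one, are left for future work.

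## Appendix

### Standard Facts

1. For an $n\times d$ standard normal matrix with $n\le d$, the $n$th singular value is at least $\sqrt d-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$. An $L$-Lipschitz function of a standard normal vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
2. If i.i.d. integer variables take no value with probability above $1-\pi$, their $n$-fold sum takes no value with probability above $C/\sqrt{n\pi}$ (Rogozin, 1961).
3. Let $E_n$ denote a sample average. If every $g$ in a class has variance at most $nt^2/8$, then $P(\sup_g|E_ng-Eg|>t)\le4P(\sup_g|E_n\epsilon g|>t/4)$, where the $\epsilon_i$ are independent random signs (Pollard, 1984).
4. If $g(\mathbf x)=b+\mathbf w^T\mathbf x$ is not identically zero, then $P(|g|\le\tau)\le C\tau/\|(b,\mathbf w)\|_2$. Indeed, the density of $g$ is at most $1/\|\mathbf w\|_2$ everywhere and at most $C/|b|$ on $[-|b|/2,|b|/2]$. The case $\mathbf w=\mathbf 0$ is immediate.

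We also use that the excess error of $\arg\max_k\hat p_k$ is at most $E\|\hat{\mathbf p}-\mathbf p^\star\|_1$, and that for large $D$,

$$P\Big(\min_i|z_i|\ge\tfrac3{2D},\ \|\mathbf z\|_1\le D\Big)\ge(1-1.2/D)^D-o(1)\ge\tfrac14.\tag{5}$$

### Proof of Lemma 1

Let $U$ have zero column sums and $\|U\|_F=1$. Choose a column $\mathbf w$ of $W$ and a column $\mathbf u$ of $U$ with norms at least $\|W\|_F/\sqrt d$ and $1/\sqrt d$. For a uniformly random permutation $\Pi$ of the classes,

$$E\langle\Pi\mathbf w,\mathbf u\rangle^2=\|\mathbf w\|_2^2\|\mathbf u\|_2^2/(K-1).$$

Apply to the rows of $W$ a permutation attaining at least this value. Move the chosen column to the position of $\mathbf u$, and choose signs so that every column has a nonnegative inner product with the corresponding column of $U$. The resulting $W'$ satisfies $\langle W',U\rangle\ge\|W\|_F/(d\sqrt K)$.

As $U$ is arbitrary, the convex hull of the symmetric images of $W$ contains the centered ball of that radius. On this hull, $\mathcal P\le\mathcal P(W)$. □

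### Proof of Lemma 2

For $k<K$, $H_k$ is normal with variance at least one, and $E|H_k|\le3T$. Outside an event of probability $K(1+3T)d^{-3}$, all $|H_k|$ lie in $[d^{-3},d^3]$. If then $\psi=k$, the score $f_k^\star$ is at least $d^{9(K-k)+6}$, and every other score is at most $d^{9(K-k)+3}$. Hence

$$P(y\ne\psi)\le K(1+3T)d^{-3}+Ke^{d^3-d^6}\le1/d.$$

Replacing $y$ by $\psi$ changes $\pi_k$ by at most $1/d$ and $\mu_j$ by at most $2/\sqrt d$. So it suffices to prove the remaining claims for $\psi$.

Suppose that $\mathbf z$ has signs $v$ and satisfies the event in (5), and that $t<\ell_v\le t+1$. Then $\psi=(t,v)$. The last condition restricts $u$ to an interval of length $1/T$ inside $[-1,2]$. Thus this class has probability at least $c2^{-D}/T\ge c/K$.

Put $F=u+\|\mathbf z\|_1/D$, so that $\max_v\ell_v=TF$. The default class is $\{F\le1/T\}$ and has probability at least $c$. With $\varphi$ the standard normal density,

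$$|E\{uI(F\le1/T)\}|=E\varphi(1/T-\|\mathbf z\|_1/D)\ge c.$$

This bounds the marginal effect of $u$.

On $\{1/T<F\le1\}$, the label $(t,v)$ satisfies $TF\le t+1<\ell_v+1$. Comparing $\ell_v$ with $\ell_{v^j}$ gives $v_jz_j\ge|z_j|-1/D$. The marginal effect of $z_j$ is therefore at least $E\{|z_j|I(1/T<F\le1)\}-1/D\ge c$. □

### Proof of Theorem 1

We first prove two lemmas. In the square $(-2,1)^2$ with coordinates $(\xi_1,\xi_2)$, define

$$\begin{aligned}A&=\{\xi_1>0\},&B&=\{\xi_1<0<\xi_2\},\\A'&=\{-1<\xi_1<0,\ \xi_2<0\},&B'&=\{\xi_1<-1,\ -1<\xi_2<0\}.\end{aligned}$$

Use the same letters for four classes.

**Lemma A1** (Staircase). *Suppose that a rule with affine scores assigns these regions to their classes, except on a set of area less than $1/5120$. Let $\omega_A$ and $\omega_B$ be the derivatives of $f_A-f_{A'}$ and $f_B-f_{B'}$ along $(1,1)$. Then $\omega_A\ge2\omega_B\ge0$, the function $f_B-f_{B'}$ is not identically zero, and $|f_B-f_{B'}|\le4\omega_B$ on the square.*

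*Proof.* Consider five boundary segments and the gradients of the corresponding score differences.

| Segment | Difference | Gradient |
|---|---|---|
| $\{0\}\times(-1,0)$ | $f_A-f_{A'}$ | $(a_1,b_1)$ |
| $\{0\}\times(0,1)$ | $f_A-f_B$ | $(a_2,b_2)$ |
| $(-1,0)\times\{0\}$ | $f_B-f_{A'}$ | $(b_3,a_3)$ |
| $(-2,-1)\times\{0\}$ | $f_B-f_{B'}$ | $(b_4,a_4)$ |
| $\{-1\}\times(-1,0)$ | $f_{A'}-f_{B'}$ | $(a_5,b_5)$ |

On each segment take the points one quarter and three quarters of the way along, and move each by $\pm1/32$ in the normal direction. This gives 20 points. A common translation in $(-1/32,1/32)^2$ keeps each in its region. These translations have total area $1/256=20/5120$, so for one of them all 20 points are classified correctly.

Each difference is then nonnegative at its two points on one side and nonpositive at its two points on the other. Comparing diagonally opposite points gives $a_i/16\pm b_i/2\ge0$, that is, $|b_i|\le a_i/8$.

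The first difference is the sum of the second and third. So $a_2\le a_1+a_3/8$ and $a_3\le(a_1+a_2)/8$, whence $a_3\le16a_1/63$. The fourth is the sum of the third and fifth. So $a_5\le(a_3+a_4)/8$ and $a_4\le a_3+a_5/8$, whence $a_4\le65a_3/63\le a_1/3$. Consequently,

$$\omega_A\ge\tfrac78a_1,\qquad0\le\tfrac78a_4\le\omega_B\le\tfrac98a_4\le\tfrac38a_1.$$

Both $B$ and $B'$ are predicted and ties are broken in a fixed order, so their scores differ. The difference vanishes somewhere in the square, and is therefore bounded there by $3(a_4+|b_4|)\le4\omega_B$. □

The next lemma is a depth-robustness property of the Klee–Minty cube. That notion, and the idea of using indices that are good at every scale, come from Erdős et al. (1975), who studied different graphs.

For $h:\{-1,1\}^D\to\mathbb R$, put

$$g_j(v)=\rho_j(v)\{h(v^j)-h(v)\}.$$

This is the increase of $h$ from the earlier to the later end of the edge, so $g_j(v)=g_j(v^j)$. Call $(v,j)$ *broken* if $g_j(v)<1$.

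**Lemma A2** (Robust depth). *There are absolute constants $\varepsilon_1,c_1>0$ such that, if $D\ge4$ and at most a fraction $\varepsilon_1$ of the pairs $(v,j)$ are broken, then $\max h-\min h\ge2^{c_1D}$.*

*Proof.* Reversing $v_i$ reverses exactly $\rho_i,\dots,\rho_D$. Telescoping around a face of the cube gives

$$g_i(v)=g_l(v)+g_i(v^l)+g_l(v^i)\qquad\text{if }i<l\text{ and }\rho_i(v)=\rho_l(v).\tag{6}$$

All intervals below are intervals of $\{1,\dots,D\}$.

*Step 1: most indices are good at every scale.* Put $\eta=1/2000$. Call $i$ *usable* at $v$ if every interval $I\ni i$ contains at most $\eta|I|$ indices $l$ with $(v^i,l)$ broken. Call $j$ *central* at $v$ if every interval $I\ni j$ contains at most $|I|/12$ unusable indices.

For any set $G$ and $\delta>0$, the intervals with $|I\cap G|>\delta|I|$ cover at most $2|G|/\delta$ points. This holds because a minimal subcover covers each point at most twice. If $v$ is uniform, so is each $v^i$. The expected numbers of unusable and noncentral indices are thus at most $2\varepsilon_1D/\eta$ and $48\varepsilon_1D/\eta$.

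*Step 2: monotonicity.* Fix $v$ and a sign $\sigma$, and let $Z$ be the set of usable $i$ with $\rho_i(v)=\sigma$. Call $j\in Z$ an *anchor* if every interval with endpoint $j$ has at least a quarter of its elements in $Z$. We claim that

$$g_j(v)\ge g_{j'}(v)\qquad\text{for anchors }j<j'.\tag{7}$$

Suppose not. Call $i\in Z\cap[j,j']$ *low* if $g_i(v)\le g_j(v)$, and *high* otherwise. An *inversion* is a low index $i$ followed by a high index $l$. By (6), one of $(v^i,l)$ and $(v^l,i)$ is then broken. Since both indices are usable, any interval $I$ contains at most $\eta|I|^2$ inversions.

Choose $t\in[j,j']$ to maximize the number of lows minus the number of highs in $[j,t]$. Since $j$ is low and $j'$ is high, the maximum is positive and $t<j'$. Within $[j,j']$, every interval ending at $t$ has at least as many lows as highs. Every interval starting at $t+1$ has at least as many highs as lows. Put

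$$m=\min(t-j+1,\ j'-t),\qquad I_-=[j,t]\cap(t-4m,t],\qquad I_+=(t,j']\cap(t,t+4m].$$

The interval $I_+$ contains at least $m/4$ elements of $Z$. If it reaches $j'$, this follows because $j'$ is an anchor. Otherwise $m=t-j+1$, and $[j,t+4m]$ contains at least $5m/4$ elements of $Z$, of which at most $m$ lie in $[j,t]$. The same argument applies to $I_-$.

Thus $I_-\cup I_+$, which has length at most $5m$, contains at least $(m/8)^2$ inversions. This contradicts $25\eta<1/64$ and proves (7).

*Step 3: many doublings.* Call $j<D$ a *step* at $v$ if the following hold.

- (a) $\rho_j=\rho_{j+1}$. Moreover, for every $m$, the $m$ signs immediately before $\rho_j$ and the $m$ signs immediately after $\rho_{j+1}$, whenever they exist, each contain at least $\lfloor m/3\rfloor$ of both signs.
- (b) $g_{j+1}(v^j)\ge g_{j+1}(v)$.
- (c) Both $j$ and $j+1$ are central.

For uniform $v$, the $\rho_i$ are independent uniform signs. Condition (a) has probability at least an absolute constant $p_0>0$: prescribe a sufficiently long alternating run on each side, and apply Hoeffding's inequality to all larger $m$.

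The involution $v\mapsto v^j$ preserves (a) and exchanges the two sides of (b). Hence (a) and (b) hold together with probability at least $p_0/2$. Taking $\varepsilon_1=\eta p_0/768$, the expected number of steps is at least

$$(D-1)p_0/2-96\varepsilon_1D/\eta\ge p_0D/4.$$

Some $v$ therefore has steps $j_1<\dots<j_N$ with a common sign $\rho_{j_r}(v)$ and $N\ge p_0D/8$.

For a step $j$, condition (a) gives that sign a density of at least $1/3$ in every interval with endpoint $j$ or $j+1$. Condition (c) removes at most $1/12$, so both indices are anchors. Since $j+1$ is usable and $2\eta<1$, we have $g_j(v^{j+1})\ge1$ and $g_{j+1}(v)\ge1$. Now (6) and (b) give $g_j(v)\ge2g_{j+1}(v)$. Together with (7),

$$g_{j_1}(v)\ge2g_{j_1+1}(v)\ge2g_{j_2}(v)\ge\dots\ge2^Ng_{j_N+1}(v)\ge2^N.$$

Take $c_1=p_0/8$. □

*Proof of the theorem.* Fix $2\le t\le T$ and an edge $\{v,v^j\}$, with $v$ earlier. Let $\mathcal E$ be the event

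$$v_iz_i\ge\frac3{2D}\ \text{ for all }i\ne j,\qquad\sum_{i\ne j}|z_i|\le D.$$

By (5) and the independence of signs and magnitudes, $P(\mathcal E)\ge c2^{-D}$. Put $\xi_1=\ell_v-t$ and $\xi_2=\ell_{v^j}-t$. Call $\mathcal E\cap\{(\xi_1,\xi_2)\in(-2,1)^2\}$ a *box*. A *section* of the box fixes all predictors except $u$ and $z_j$. Boxes have three properties.

- In a box, $\ell_{v'}<t-2$ for every $v'\notin\{v,v^j\}$. Hence $\psi$ has on each section the regions of Lemma A1, with $A=(t,v)$, $B=(t,v^j)$, $A'=(t-1,v)$ and $B'=(t-1,v^j)$.
- In a box, $u\in[-1,2]$ and $|z_j|<3/(2D)$. The map $(u,z_j)\mapsto(\xi_1,\xi_2)$ has absolute Jacobian $2TD$. So, given the other predictors, $(\xi_1,\xi_2)$ has density at least $c/(TD)$ on the square.
- A point lies in at most three boxes. Its unique small coordinate determines $j$, the other signs determine the edge, and at most three values of $t$ remain.

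Call a box *good* if, conditionally on $\mathcal E$, with probability at least $1/2$ the rules $\phi_{\boldsymbol\beta}$ and $\psi$ disagree on an area less than $1/5120$ of the section. Every other box contains disagreement of probability at least $c2^{-D}/(TD)$.

There are $(T-1)D2^{D-1}$ boxes. The fraction that are not good is therefore at most $CP(\phi_{\boldsymbol\beta}\ne\psi)\le2C\varepsilon_0$. Choose $\varepsilon_0$ to make this at most $\varepsilon_1$. Fix a value of $t$ for which at most a fraction $\varepsilon_1$ of the boxes are not good.

Let $\omega(v)$ be the coefficient of $u$ in $f_{(t,v)}-f_{(t-1,v)}$, divided by $T$. In every box at level $t$ involving $v$, this is the derivative of that difference along $(1,1)$. Let $\Delta$ be the denominator of $\kappa(\boldsymbol\beta)$.

For a good box, Lemma A1 gives $\omega(v)\ge2\omega(v^j)$, $\boldsymbol\beta_B\ne\boldsymbol\beta_{B'}$, and

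$$P\big(|f_B-f_{B'}|\le4\omega(v^j)\big)\ge c/(KD).$$

By Fact 4, $\omega(v^j)\ge\omega_0:=c\Delta/(KD)$.

Set $h(v)=-\log_2\max\{\omega(v),\omega_0\}$. No edge with a good box is broken, so Lemma A2 gives $\max_v\omega(v)\ge\omega_02^{2^{c_1D}}$. Hence

$$\kappa(\boldsymbol\beta)\ge\frac{c\,2^{2^{c_1D}}}{KD}.$$

Since $K\le4^D$ for large $D$, the theorem follows with $c_0=c_1/12$. □

### Proof of Lemma 3

Let $\boldsymbol\beta$ be a solution, and let $\mathbf e_k$ be the $k$th unit vector. By the singular value condition, there is a matrix $V_0$ with zero column sums such that

$$V_0\mathbf x_i=\mathbf e_{y_i}-\mathbf 1/K\ \text{ for all }i,\qquad\|V_0\|_F\le\sqrt n.\tag{8}$$

Put $m=\|W\|_F/(\Gamma\sqrt n)$. Balance gives $\mathcal P(mV_0)\le\mathcal P(W)$. Comparing $\boldsymbol\beta$ with zero intercepts and slopes $mV_0$ yields $L_n(\boldsymbol\beta)\le Ke^{-m}$.

Optimality in the intercepts gives $\sum_ip_k(\mathbf x_i)=n_k$, the count of class $k$. In particular, every class occurs. Fix $k\ne l$, with $n_k>n_l$.

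If $m\ge2\log(2nK)$, take an observation with $y_i=k$. Then

$$\log\{1+e^{f_l(\mathbf x_i)-f_k(\mathbf x_i)}\}\le nKe^{-m}\le1.$$

So $e^{f_l(\mathbf x_i)-f_k(\mathbf x_i)}\le2nKe^{-m}\le e^{-m/2}$.

If $m<2\log(2nK)$, use the intercept equations instead:

$$\max_i\{f_k(\mathbf x_i)-f_l(\mathbf x_i)\}\ge\log(n_k/n_l)\ge1/(2n).$$

In both cases, $d\|\boldsymbol\beta_k-\boldsymbol\beta_l\|_2\ge m/\{4n\log(2nK)\}$. The numerator of $\kappa$ is at most $\sqrt2\|W\|_F$, so

$$\kappa(\boldsymbol\beta)\le4\sqrt2\,\Gamma n^{3/2}d\log(2nK)\le\Gamma d^3.\qquad\square$$

### Proof of Theorem 2

By Fact 1, the design conditions of Lemma 3 fail with probability at most $Ce^{-cd}$. By Lemma 2 and Fact 2, any two class counts coincide with probability at most $C\sqrt{K/n}$. All the conditions thus hold with probability at least $1-C\sqrt{K^5/n}$, on an event that does not involve the penalty.

On that event, every solution has

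$$\kappa\le\exp(K^{2c_0}+3K^{c_0})<\exp(K^{3c_0}).$$

Theorem 1 and Lemma 2 give excess error at least $2\varepsilon_0-2/d\ge\varepsilon_0$, which also bounds the probability error from below. Symmetric convex penalties are covered by Lemma 1, since $d\sqrt K\le\exp(K^{2c_0})$. □

### Proof of Theorem 3

Since $\mu_j<1$, the assumptions imply $n>25K$ and $C_0r_n<1$. Call $\boldsymbol\beta$ *restricted* if its slopes vanish outside $S$.

*Step 1: a cover that does not depend on scale.* Given the design, divide the space of restricted coefficients by the hyperplanes

$$f_l(\mathbf x_i)-f_k(\mathbf x_i)=m/n^3,\qquad m\in\mathbb Z,\ |m|\le n^4.$$

There are at most $3n^7$ hyperplanes in dimension at most $K(s+1)$, so there are at most $n^{CsK}$ sign patterns.

Within one pattern, $p_k=1/\sum_le^{f_l-f_k}$ varies at each $\mathbf x_i$ by at most $2n^{-3}+Ke^{-n}\le1/(nK)$. Indeed, each exponent varies by at most $n^{-3}$, or stays above $n$, or stays below $-n$. We obtain a set $\mathcal N$ of at most $n^{CsK}$ probability arrays that approximates every restricted fit entrywise within $1/(nK)$.

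Write the $L_1$ norm as a maximum over $2^K$ sign vectors. Apply Fact 3, and then Hoeffding's inequality to this cover, conditionally on the sample and on the event $\max_{j\in S}E_nx_j^2\le2$. With probability at least $1-C/n$, uniformly over restricted $\boldsymbol\beta$ and $j\in S$,

$$\big\|(E_n-E)\{(\mathbf e_y-\mathbf p)x_j\}\big\|_1\le C_0r_n,\qquad\big|(E_n-E)\|\mathbf p-\mathbf p^\star\|_1\big|\le C_0r_n.\tag{9}$$

*Step 2: noise variables stay out.* We use the witness argument of Wainwright (2009). Every class occurs with probability at least $1-\sum_k(1-\pi_k)^n$. In that case the restricted first LLA step and the oracle estimator exist. They are almost surely unique, by strict convexity.

Both are independent of the predictors outside $S$. For either one, put $\mathbf r_i=\mathbf e_{y_i}-\mathbf p(\mathbf x_i)$ and $G_j=n^{-1}\sum_i\mathbf r_ix_{ij}$, the negative gradient in column $j$. We have $\|\mathbf r_i\|_2^2\le2$ and $\|\mathbf r_i\|_1\le2$.

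For $j\notin S$, conditionally on the residuals, $\|G_j\|_1$ has mean at most $\sqrt{2K/n}$. It is also a $(2/\sqrt n)$-Lipschitz function of the $j$th design column. By Fact 1, with probability at least $1-2/d$, both fits satisfy

$$\max_{j\notin S}\|G_j\|_1\le\sqrt{2K/n}+4\sqrt{\log d/n}<\lambda.$$

Give the columns outside $S$ weight $\lambda$. Give those in $S$ weight $\lambda$ for the first fit and zero for the second. By convexity and restricted optimality, the weighted objective at any feasible point exceeds its value at the fit by at least

$$\sum_{j\notin S}(\lambda-\|G_j\|_1)\|\boldsymbol\beta_{(j)}\|_\infty.$$

Each fit is therefore the unique solution of its unrestricted problem.

*Step 3: important variables reach the flat region.* Suppose that either fit has $\|\boldsymbol\beta_{(j)}\|_\infty\le a\lambda$ for some $j\in S$. The cap is inactive in this column, so $|\mathbf v^TG_j|\le\lambda\|\mathbf v\|_\infty$ for every $\mathbf v$ summing to zero. Taking the centered sign vector of $G_j$ gives $\|G_j\|_1\le2\lambda$. Gaussian integration by parts gives

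$$\|E\mathbf p(\mathbf x)x_j\|_1\le E\sum_kp_k\Big|\beta_{kj}-\sum_lp_l\beta_{lj}\Big|\le\|\boldsymbol\beta_{(j)}\|_\infty.$$

With (9), this implies $\mu_j\le(a+2)\lambda+C_0r_n$, a contradiction. After either fit, the LLA weights are thus zero on $S$ and $\lambda$ elsewhere. This proves Part 1.

*Step 4: accuracy.* We use the likelihood ratio argument of Wong and Shen (1995). For $q\in\mathcal N$, put

$$\bar q_{ik}=q_{ik}+\frac1{nK},\qquad\delta_i^2=\sum_k\Big\{\sqrt{\bar q_{ik}}-\sqrt{p_k^\star(\mathbf x_i)}\Big\}^2.$$

Given the design, Markov's inequality yields

$$P\Big(\prod_i\frac{\bar q_{iy_i}}{p^\star_{y_i}(\mathbf x_i)}\ge1\Big)\le\prod_i\sum_k\sqrt{\bar q_{ik}p^\star_k(\mathbf x_i)}\le\exp\Big(\frac12-\frac12\sum_i\delta_i^2\Big).$$

By a union bound, with probability at least $1-1/n$, every array with likelihood ratio at least one has $\sum_i\delta_i^2\le CsK\log n$.

The array approximating the oracle fit has ratio at least one, because $\bar q\ge\hat p$ and the true parameter is feasible. Cauchy–Schwarz now gives $E_n\|\hat{\mathbf p}-\mathbf p^\star\|_1\le Cr_n$. Part 2 follows from (9). □

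### Proof of Lemma 4

Number the classes so that $\beta^\star_{1j}\ge\dots\ge\beta^\star_{Kj}$, and put $\gamma_{kl}=(\beta^\star_{kj}-\beta^\star_{lj})E(p_k^\star p_l^\star)$. Integration by parts gives $E\{x_jI(y=k)\}=\sum_l\gamma_{kl}$. These numbers sum to zero, so for each $m<K$,

$$\sum_{k\le m<l}\gamma_{kl}=\sum_{k\le m}E\{x_jI(y=k)\}\le\mu_j/2.$$

All terms on the left are nonnegative. Summing over $m$ gives

$$E\|\partial_j\mathbf p^\star\|_1\le2\sum_{k<l}\gamma_{kl}\le K\mu_j.$$

For independent standard normals $Z,Z'$ with distribution function $\Phi$, and smooth $g$,

$$E|g(Z)-g(Z')|\le\int2\Phi(1-\Phi)|g'|\le3E|g'(Z)|.$$

Apply this to each $p_k^\star$, conditionally on the other predictors. □

### Proof of Corollary 1

Take the smallest $D$ with $K^{c_0}\ge\log d$. Then $K\le C(\log d)^{1/c_0}$ and (3) holds, so Part 1 follows from Theorem 2.

The centered slopes in (2) are at most $2Td^{9K}\le R$. For $n\ge K^6$, both $\lambda$ and $r_n$ tend to zero. Lemma 2 verifies the conditions of Theorem 3, shows that its failure probability tends to zero, and bounds the Bayes error by $1/d\le r_n$. Finally, $sK\log n=o(n^{1/3})$. □

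### Proof of Theorem 4

For Part 1, work on the event in the proof of Theorem 2. The matrix $V_0$ in (8) is feasible. If a solution had $\|W\|_F>\Gamma\sqrt n$, balance would give $\mathcal P(tV_0)\le\mathcal P(W)$ for some $t>1$. This contradicts optimality, since $\mathcal P$ is a norm.

Of any two classes, at least one occurs in the sample. The margin constraints thus give $\|\boldsymbol\beta_k-\boldsymbol\beta_l\|_2\ge1/d$. Hence $\kappa\le\Gamma d^3$, and we conclude as in Theorem 2.

For Part 2, put $N=\lfloor\exp(K^{c_0})\rfloor$ and $\tau=1/(K^3N)$. Any nonzero change in $\boldsymbol\beta_k-\boldsymbol\beta_l$ equals $b(1,\mathbf x_i)$ with $b\in\{\pm1,\pm2\}$. Given the past and a fixed $b$, the resulting coefficient of $u$ lies in $[-\tau,\tau]$ with probability at most $\tau$. A union bound over $b$, pairs and times shows that all nonzero row differences have norm at least $\tau$, with probability at least $1-2/K$.

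By Markov's inequality, $\sum_{i\le N}\|\mathbf x_i\|_2\le KN\sqrt d$ with probability at least $1-1/K$. On both events, every iterate has

$$\kappa\le2K^4N^2\sqrt d<\exp(K^{3c_0}).$$

Theorem 1 completes the proof. □
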